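# Writing Nematic Textures with a Spatially Uniform Field in the Landau-de Gennes Model at Small Correlation Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$-gradient flow of the one-constant Landau-de Gennes (LdG) energy on a bounded Lipschitz domain in two or three dimensions. The bulk potential is quartic, the isotropic state is unstable, and the weak anchoring is fixed. The only control is an external field that is constant in space, with amplitude at most $u_0\varepsilon^{-2}$. Here $\varepsilon$ is the nematic correlation length and $u_0$ is a material constant. We prove that, for any tolerance and all sufficiently small $\varepsilon$, such a field produces at a prescribed time any continuous texture that takes values in the unstable set of the isotropic state and shares the Euclidean symmetries of the domain and anchoring. One field works for all initial states in a bounded set, and the symmetry condition is necessary. If there are no symmetries, the field can create point defects of degree $\pm1/2$ near prescribed positions, or a disclination set close to any prescribed link, with no other defects. Under the same symmetry condition, it also tracks any time-dependent nematic target in $L^2$.

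## 1. Introduction

Many applications of nematic liquid crystals (LCs) require a specific director pattern, with defects at chosen positions. In the Landau-de Gennes (LdG) theory, such a pattern is a tensor-valued function $Q$, and its simplest dynamics is the $L^2$-gradient flow of the free energy.

Surowiec and Walker [21] set up an optimal control problem for this flow. They proved existence of optimal controls, derived first-order conditions, and computed boundary controls that move point and line defects toward targets. Their analysis leaves open which targets can be attained. Moreover, their controls are functions of position, and they name controls that are finite-dimensional in space as an extension relevant to actual devices.

This paper addresses both questions for the simplest such control, a field that takes the same value at every point of the sample. One might expect such a field only to align the material. We show that, when the correlation length is small and the field is comparable to the bulk force, it can write arbitrary nematic textures, up to the symmetries of the domain and its anchoring. In the absence of symmetries, this includes knotted disclinations. The results are approximate, and they concern the one-constant model with an unstable isotropic state and fixed weak anchoring.

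The mechanism is as follows. A rapidly repeated pulse holds the sample near a uniform state. The small deviation from that state then obeys a reaction-diffusion system, whose quadratic nonlinearity and boundary flux can be chosen through the shape of the pulse. Diffusion carries information about the boundary into the interior, and the nonlinearity multiplies the resulting profiles. The profiles obtained in this way form an algebra, which we show contains every symmetric continuous function. Once the desired profile is in place, the field is switched off, and the instability of the isotropic state amplifies the profile to full size.

Section 2 describes the model, states the results, and discusses related work. Section 3 collects estimates for the forward problem. The pulses are constructed in Section 4 and averaged in Section 5. Section 6 establishes controllability of the averaged problem, and Section 7 proves the main results. Section 8 contains closing remarks. Two interior regularity arguments are given in the appendices.

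## 2. Liquid Crystal Theory

*Notation.* Let $d\in\{2,3\}$, and let $\mathbf S_0$ be the space of symmetric, traceless $d\times d$ tensors, with inner product $P:Q$. Its dimension $N$ is $2$ or $5$. We write $\widehat M$ for the traceless part of $M$, and $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues. A norm $\|\cdot\|$ without a subscript is the supremum norm in space.

### 2.1. Landau-de Gennes Model

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain with boundary $\Gamma$. The bulk potential is
$$
\psi(Q)=a_0-\tfrac{a_2}{2}\operatorname{tr}Q^2-\tfrac{a_3}{3}\operatorname{tr}Q^3+\tfrac{a_4}{4}(\operatorname{tr}Q^2)^2 .
$$
We assume $a_2,a_4>0$, and $a_3>0$ if $d=3$. If $d=2$, the cubic term vanishes and we set $a_3=0$. The bulk force is
$$
X(Q):=-\widehat{\psi'(Q)}=a_2Q+a_3\widehat{Q^2}-a_4|Q|^2Q .
$$
The forward problem is
$$
\begin{aligned}
Q_t-\Delta Q&=\varepsilon^{-2}X(Q)+U(t)&&\text{in }\mathcal C:=\Omega\times(0,t_{\rm f}),\\
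\partial_\nu Q+\eta_\Gamma Q&=\eta_\Gamma U_\Gamma&&\text{on }\mathcal G:=\Gamma\times(0,t_{\rm f}),\\
Q(\cdot,0)&=Q_0&&\text{in }\Omega .
\end{aligned}\tag{2.1}
$$
This is the model of [21], with $\varepsilon=\eta_{\rm dw}$ and $U=\eta_\Omega U_\Omega$. The anchoring data $\eta_\Gamma>0$ and $U_\Gamma\in L^\infty(\Gamma;\mathbf S_0)$ are given, and are independent of $t$ and $\varepsilon$. Initial states belong to
$$
\mathcal Q_\rho:=\{Q_0\in H^1(\Omega;\mathbf S_0)\cap C(\overline\Omega;\mathbf S_0):\ \|Q_0\|\le\rho\}.
$$

For bounded $U$, (2.1) has a unique solution in $H^1(0,t_{\rm f};L^2)\cap L^\infty(0,t_{\rm f};H^1)\cap C(\overline{\mathcal C})$. This is shown in [21, §3] for a potential that is cut off at large $|Q|$. All sufficiently large balls in $\mathbf S_0$ are invariant, by the maximum principle for $|Q|^2$, so a sufficiently distant cut-off is never active.

The minimizers of $\psi$ form the nematic manifold
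$$
\mathcal N=\{s_*(n\otimes n-I/d):|n|=1\}.
$$
The bulk equation $Q'=X(Q)$ preserves eigenvectors. On uniaxial tensors $s(n\otimes n-I/d)$ it reduces to a scalar equation, whose right-hand side is positive on $(0,s_*)$ and has a simple zero at $s_*$.

Let $\mathcal D$ be the *unstable set* of the isotropic state, i.e. the set of tensors whose backward trajectory under $Q'=X(Q)$ tends to $0$. It is open and bounded. It contains all uniaxial tensors with $0\le s<s_*$, so $\mathcal N\subset\overline{\mathcal D}$.

### 2.2. Control problem

The admissible controls depend on time only:
$$
\mathcal U_{\rm ad}:=\{U\in L^\infty(0,t_{\rm f};\mathbf S_0):\ |U|\le u_0\varepsilon^{-2}\}.
$$
The relevant symmetries form the compact group
$$
G:=\{g\text{ an isometry of }\mathbb R^d:\ g\Omega=\Omega,\ \ U_\Gamma\circ g=U_\Gamma\text{ a.e.}\}.
$$
A function $Z$ is *$G$-invariant* if $Z\circ g=Z$ for all $g\in G$. Note that $G$ acts on positions and not on tensor values.

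**Theorem 2.1** (Final-time controllability). *There are constants $u_0,c_0$, depending only on $d,a_2,a_3,a_4$, with the following property. Let $t_{\rm f},\rho,\gamma>0$, and let $Z\in C(\overline\Omega;\mathcal D)$ be $G$-invariant. For every sufficiently small $\varepsilon$, there is $U\in\mathcal U_{\rm ad}$ such that, for all $Q_0\in\mathcal Q_\rho$,*
$$
\|Q(t_{\rm f})-Z\|<\gamma,\qquad \sup_{\mathcal C}|Q|\le\rho+c_0 .
$$
*If $Z$ is smooth in $\Omega$, and an integer $k$ and a compact set $K\subset\Omega$ are also given, one can require in addition that $\|Q(t_{\rm f})-Z\|_{C^k(K)}<\gamma$.*

*Conversely, if $Q_0$ is $G$-invariant, then so is $Q(t)$, for all $t$, $\varepsilon$ and $U$. Thus the approximation property holds for all $Z\in C(\overline\Omega;\mathcal D)$ if and only if $G$ is trivial.*

The group $G$ is trivial for any anchoring if $\Omega$ has no symmetry. It is also trivial for homeotropic anchoring $U_\Gamma=s_*(\nu\otimes\nu-I/d)$ on any $C^1$ domain that is not centrally symmetric. Indeed, the linear part of $g\in G$ must then preserve every normal line, so it equals $\pm I$.

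The *defect set* of $Q$ is $\{x\in\overline\Omega:\lambda_1(Q)=\lambda_2(Q)\}$, where the director is undefined. For $d=2$, this is the zero set of $Q$.

**Corollary 2.2** (Placement of defects). *Let $G$ be trivial and $t_{\rm f},\rho,\gamma>0$. If $d=2$, let $L\subset\Omega$ be a finite set, with a degree $\pm1/2$ assigned to each point. If $d=3$, let $L\subset\Omega$ be a smooth link. For every sufficiently small $\varepsilon$, there is $U\in\mathcal U_{\rm ad}$ such that the following hold for all $Q_0\in\mathcal Q_\rho$.*

1. *If $d=2$, the defect set of $Q(t_{\rm f})$ consists of one nondegenerate zero for each point of $L$. It lies within $\gamma$ of that point and has the assigned degree.*
2. *If $d=3$, the defect set of $Q(t_{\rm f})$ is a smooth link, isotopic to $L$ and $\gamma$-close to it in $C^1$.*
3. *Outside the $\gamma$-neighborhood of $L$, $Q(t_{\rm f})$ is within $\gamma$ of $\mathcal N$.*

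The tracking part of the objective in [21] is
$$
J_0(Q)=\frac{\beta_{\mathcal C}}2\|Q-Z_{\mathcal C}\|^2_{L^2(\mathcal C)}+\frac{\beta_{\mathcal G}}2\|Q-Z_{\mathcal G}\|^2_{L^2(\mathcal G)}+\frac{\beta_{t_{\rm f}}}2\|Q(t_{\rm f})-Z_{t_{\rm f}}\|^2_{L^2(\Omega)},
$$
with nonnegative weights. All three terms can be made small at once.

**Theorem 2.3** (Tracking). *Let $t_{\rm f},\rho>0$. Let $Z_{\mathcal C},Z_{\mathcal G},Z_{t_{\rm f}}$ be measurable, $G$-invariant, and $\mathcal N$-valued. Then*
$$
\lim_{\varepsilon\to0}\ \inf_{U\in\mathcal U_{\rm ad}}\ \sup_{Q_0\in\mathcal Q_\rho}J_0(Q)=0 .
$$

The targets need not satisfy any evolution equation or compatibility condition. The conclusion persists if a control cost $\frac{\alpha_{\mathcal C}}2\|U\|^2_{L^2(\mathcal C)}$ with $\alpha_{\mathcal C}=o(\varepsilon^4)$ is added.

*Remark 2.4.* The smallness of $\varepsilon$ cannot be dropped. For fixed $\varepsilon$, interior estimates bound $\nabla Q(t_{\rm f})$ uniformly over $\mathcal U_{\rm ad}$. Nor can $\mathcal N$ be replaced by $\mathcal D$ in Theorem 2.3. Multiplying (2.1) by $\varepsilon^2$ shows that $X(Z)$ is independent of $x$ for every $L^2(\mathcal C)$-limit $Z$ of states.

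Controllability has been studied for director models of LCs. Liu [14] steers the harmonic map heat flow to a constant state with an external field. Coron and Xiang [6] treat maps from a circle with localized forcing, and [16] considers forcing by low Fourier modes. Roy and Takahashi [20] prove local controllability to a constant equilibrium for an Ericksen-Leslie system, and they survey this literature. We are not aware of an earlier controllability theorem for the LdG model with uniform fields.

The closest general theory is the saturation method of Agrachev and Sarychev [1]. It was developed for parabolic equations by Nersesyan [17], and combined with the Stone-Weierstrass theorem by Buffe, Duca and Parada [5]. There, spatial structure is generated from nonconstant control profiles. For (2.1) the direct method produces nothing, because $X$ maps constants to constants. We use its squaring argument only after averaging, when the boundary has supplied nonconstant profiles.

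Several other ideas are borrowed.

- Acting on many states with one control is the viewpoint of ensemble control [2].
- Averaging in a frame that moves with a fast pulse is classical in vibrational control [3] and magnetic resonance [10].
- The semigroup argument of Section 4 follows ideas in [4, 12].
- Algebras closed under the Laplacian are related to equidistant partitions by Mendes and Radeschi [15]. Theorem 6.2 is a rigidity statement of this kind for domains with boundary.
- Realizing a link by approximation and transversality follows Enciso and Peralta-Salas [7].

## 3. Estimates for the forward problem

From now on,
$$
\delta:=\varepsilon^{3/4},\qquad\text{so that}\qquad \varepsilon/\delta=\delta^3/\varepsilon^2=\varepsilon^{1/4}. \tag{3.1}
$$
Constants $C$, and terms that are $o(1)$ as $\varepsilon\to0$, are uniform in $Q_0\in\mathcal Q_\rho$. A family of functions is *interior-bounded* if it is bounded in $C^k(K)$ for every $k$ and every compact $K\subset\Omega$.

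### 3.1. The Neumann heat kernel

We use two facts about bounded Lipschitz domains. First, the Neumann heat semigroup $e^{t\Delta}$ is a holomorphic $C_0$-semigroup on $C(\overline\Omega)$ [18]. Second, its kernel is continuous up to the boundary and, on bounded time intervals, satisfies [9, Ch. 3]
$$
c\,t^{-d/2}e^{-C|x-y|^2/t}\le \mathsf K(t,x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t}. \tag{3.2}
$$
For $\beta\in L^\infty(\Gamma)$, set $\Lambda(t)\beta:=\int_\Gamma \mathsf K(t,\cdot,y)\beta(y)\,dS(y)$. Since $\Lambda(t+s)=e^{t\Delta}\Lambda(s)$, the two facts give
$$
\|\Lambda(t)\beta\|\le Ct^{-1/2}\|\beta\|,\qquad\|\Lambda'(t)\beta\|\le Ct^{-3/2}\|\beta\|. \tag{3.3}
$$
A bounded weak solution of $v_t-\Delta v=f\in L^1$, $\partial_\nu v=\beta\in L^\infty$, satisfies
$$
v(t)=e^{t\Delta}v(0)+\int_0^te^{(t-s)\Delta}f(s)\,ds+\int_0^t\Lambda(t-s)\beta(s)\,ds. \tag{3.4}
$$
We apply this to smooth functions of $Q$, using the chain rule in the weak formulation. As $\mathsf K\ge0$, upper bounds for $f$ and $\beta$ give upper bounds for $v$.

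**Lemma 3.1** (Oscillating fluxes). *Let $\beta_\varepsilon(\tau,y)$ be uniformly bounded and periodic in $\tau$, with bounded periods and zero mean. For fixed $\varphi\in C(\overline\Omega\times[0,\sigma])$,*
$$
\sup_{t\le\sigma}\Big\|\int_0^t\Lambda(t-s)\big[\beta_\varepsilon(s/\varepsilon^2)\varphi(s)\big]ds\Big\|=o(1).
$$
*The bound is $O(\varepsilon)$ if $\varphi$ is independent of time.*

*Proof.* Let $\varphi$ be independent of time, and integrate over any subinterval of $[0,t]$. By (3.3), the part where $t-s<\varepsilon^2$ is $O(\varepsilon)$. On the rest, integrate by parts. The primitive of $\beta_\varepsilon(s/\varepsilon^2)$ is $O(\varepsilon^2)$, so (3.3) again gives $O(\varepsilon)$. A general $\varphi$ is a uniform limit of step functions in time. ∎

### 3.2. Resetting the state

To a Lipschitz path $m(\tau)$ in $\mathbf S_0$, we associate the control
$$
U(t)=\varepsilon^{-2}\big(m'-X(m)\big)(t/\varepsilon^2). \tag{3.5}
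$$
The deviation $q=Q-m(t/\varepsilon^2)$ then satisfies $q_t-\Delta q=\varepsilon^{-2}Y_m(q)$, where
$$
\begin{aligned}
Y_m(q)&:=X(m+q)-X(m)=A(m)q+a_3\widehat{q^2}-a_4\big(|q|^2m+2(m:q)q+|q|^2q\big),\\
A(m)q&:=a_2q+a_3\widehat{(mq+qm)}-a_4\big(|m|^2q+2(m:q)m\big).
\end{aligned}\tag{3.6}
$$

**Lemma 3.2.** *There are $u_1,c_1$, depending only on $d,a_2,a_3,a_4$, such that the following holds. For small $\varepsilon$ and $t_1\in[\varepsilon,t_{\rm f}]$, there is a control with $|U|\le u_1\varepsilon^{-2}$ for which $\|Q(t_1)\|\le C\varepsilon$ and $\sup_{t\le t_1}\|Q(t)\|\le\rho+c_1$, for all $Q_0\in\mathcal Q_\rho$.*

*Proof.* With $Q=m+q$, we have $(|Q|^2Q-|m|^2m):q\ge\frac12(|Q|^2+|m|^2)|q|^2$ and $|Q^2-m^2|\le(|Q|+|m|)|q|$. Hence
$$
q:Y_m(q)\le\Big(a_2+\frac{a_3^2}{2a_4}+a_3|m|-\frac{a_4}2|m|^2\Big)|q|^2 .
$$
Fix $m_*$ for which the factor in parentheses is at most $-1$. In (3.5), keep $m=m_*$ until $t=t_1-\varepsilon^2$, and then move $m$ linearly to $0$ at $t=t_1$.

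The function $z=(|q|^2+\varepsilon^2)^{1/2}$ is convex in $q$ and satisfies $\partial_\nu z\le C$. On the first interval, $z_t-\Delta z\le-\varepsilon^{-2}(z-\varepsilon)$. Therefore,
$$
z(t)-\varepsilon\le e^{-t/\varepsilon^2}\|q(0)\|+C\int_0^te^{-s/\varepsilon^2}s^{-1/2}ds\le e^{-t/\varepsilon^2}(\rho+|m_*|)+C\varepsilon .
$$
On the second interval, which has length $\varepsilon^2$, we have $z_t-\Delta z\le C\varepsilon^{-2}z$. Thus $z$ remains $O(\varepsilon)$. ∎

### 3.3. Growth from the isotropic state

For $v\in\mathbf S_0$, let $y(\lambda;v)$ solve
$$
a_2\,\partial_\lambda y=F(\lambda,y):=a_3\widehat{y^2}-a_4\lambda|y|^2y,\qquad y(0;v)=v .
$$
With $\lambda=e^{a_2\tau}$, the product $\lambda y$ solves $Q'=X(Q)$. Forward trajectories are bounded, so $y$ exists for all $\lambda\ge0$. Conversely, a trajectory that tends to $0$ as $\tau\to-\infty$ is $O(e^{a_2\tau})$, because $DX(0)=a_2I$. It is therefore of this form. Hence
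$$
H(v):=y(1;v)
$$
defines a diffeomorphism of $\mathbf S_0$ onto $\mathcal D$.

By scaling, $H(\lambda v)=\lambda y(\lambda;v)$. The tensor $y$ stays diagonal in an eigenframe of $v$, and the differences of its diagonal entries solve linear homogeneous equations. Thus $H$ preserves eigenvectors, as well as the order and multiplicities of eigenvalues.

**Lemma 3.3.** *Let $U=0$ and $\sigma_\varepsilon:=\varepsilon^2|\log\delta|/a_2$. Suppose $\|Q(0)/\delta-\bar p\|=o(1)$ for a fixed $\bar p\in C(\overline\Omega;\mathbf S_0)$. Then $Q$ stays within $o(1)$ of $\mathcal D$ on $[0,\sigma_\varepsilon]$, and*
$$
\|Q(\sigma_\varepsilon)-H(\bar p)\|=o(1).
$$
*If $Q(0)/\delta$ is interior-bounded, so is $Q(\sigma_\varepsilon)$.*

*Proof.* Set $\lambda(t)=\delta e^{a_2t/\varepsilon^2}\in[\delta,1]$ and $p=Q/\lambda$. Then
$$
p_t-\Delta p=\varepsilon^{-2}\lambda F(\lambda,p),\qquad\partial_\nu p=\eta_\Gamma(U_\Gamma/\lambda-p),\qquad\int_0^{\sigma_\varepsilon}\varepsilon^{-2}\lambda\,dt\le\frac1{a_2}. \tag{3.7}
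$$
We compare $p$ with $y=y(\lambda(t);\bar p(x))$ for as long as $\|p-y\|\le1$. The boundary term in (3.4) is at most $C\sigma_\varepsilon^{1/2}/\delta=o(1)$. The functions $\bar p$ and $F(\lambda,y(\lambda;\bar p))$, $0\le\lambda\le1$, form a compact subset of $C(\overline\Omega;\mathbf S_0)$. On this subset, $e^{s\Delta}\to I$ uniformly as $s\to0$. Therefore,
$$
\|p(t)-y(t)\|\le o(1)+C\int_0^t\varepsilon^{-2}\lambda\,\|p-y\|\,ds .
$$
Gronwall's lemma and continuity give $\|p-y\|=o(1)$ on all of $[0,\sigma_\varepsilon]$. The interior bounds are proved in Appendix A. ∎

### 3.4. Persistence of nematic textures

**Lemma 3.4.** *Let $Z\in C(\overline\Omega;\mathcal N)$ and $\gamma>0$. There are $\gamma',\sigma>0$, independent of $\varepsilon$, such that $U=0$ and $\|Q(0)-Z\|<\gamma'$ imply $\|Q(t)-Z\|<\gamma$ for $0\le t\le\sigma$.*

*Proof.* Near $\mathcal N$, the nearest-point projection is $\pi(Q)=s_*(n\otimes n-I/d)$, where $n$ is the leading eigenvector of $Q$. The bulk equation preserves eigenvectors, so $D\pi(Q)X(Q)=0$.

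The map $DX$ is negative definite on the normal spaces of $\mathcal N$. In the radial direction, this holds because $s_*$ is a simple zero. For $d=3$, the two biaxial directions have eigenvalue $-a_3s_*$. Hence $(Q-\pi(Q)):X(Q)\le0$ near $\mathcal N$. It follows that
$$
V(Q,z):=|\pi(Q)-z|^2+|Q-\pi(Q)|^2\ \ge\ \tfrac12|Q-z|^2
$$
satisfies $D_QV:X(Q)\le0$ there. Also, $D_Q^2V=2I$ when $Q=z\in\mathcal N$, so $D_Q^2V\ge I$ nearby.

We may assume that $\gamma$ is small. Choose $\tilde Z$, smooth on $\mathbb R^d$, with $\|\tilde Z-Z\|<\gamma'$, and put $v=V(Q,\tilde Z)$. As long as $\|Q-Z\|\le\gamma$,
$$
v_t-\Delta v\le-|\nabla Q|^2+C'|\nabla Q|+C'\le C'',\qquad\partial_\nu v\le C'',
$$
where the constants depend on $\tilde Z$ but not on $\varepsilon$. By (3.4), $v\le C\gamma'^2+CC''\sqrt t$ for $t\le1$, with $C$ independent of $\tilde Z$. Choose first $\gamma'$ and then $\sigma$ small. ∎

## 4. Construction of pulses

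Let $\mathcal M$ be the convex hull of $\mathcal N$. It contains $0$ in its interior. A *pulse* is a Lipschitz path $m:[0,T]\to\mathcal M$ with $m(0)=m(T)=0$. We need to prescribe its effect on small deviations, both in the bulk and at the boundary.

Let $\mathcal P_k$ be the space of homogeneous polynomial vector fields of degree $k$ on $\mathbf S_0$. Let $\mathcal V_k$ be the space of affine maps $\mathbf S_0\to\mathcal P_k$. Their argument $w$ will be a value of $U_\Gamma$. We write $j^k$ for the Taylor polynomial of degree $k$ at $q=0$.

If $\phi_\tau$ is the flow of $q'=Y_{m(\tau)}(q)$, the *signature* of $m$ is
$$
\Big(j^3\phi_T,\quad w\mapsto\int_0^Tj^1\big[D\phi_\tau(q)^{-1}\big(w-m(\tau)-\phi_\tau(q)\big)\big]d\tau\Big). \tag{4.1}
$$
It belongs to the Lie group $\mathbb J$ of pairs $(P,\xi)$, where $P\in\mathcal P_1\oplus\mathcal P_2\oplus\mathcal P_3$, $\det DP(0)>0$, and $\xi\in\mathcal V_0\oplus\mathcal V_1$. The product is
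$$
(P',\xi')(P,\xi)=\big(j^3(P'\circ P),\ \xi+j^1[DP^{-1}\,\xi'\circ P]\big).
$$
Concatenation of pulses corresponds to this product. Hence the signatures of pulses form a semigroup $\Sigma\subset\mathbb J$.

**Proposition 4.1.** *We have $\Sigma=\mathbb J$. Moreover, there are $T_*,L_*>0$, depending only on $d,a_2,a_3,a_4$, such that every element near the identity is the signature of a pulse with $|m'|\le L_*$. The duration of this pulse tends to $T_*$ as the element tends to the identity.*

*Proof.* The Lie algebra of $\mathbb J$ is $\mathcal P_1\oplus\mathfrak n_1\oplus\mathfrak n_2$, where
$$
\mathfrak n_1=\mathcal P_2\oplus\mathcal V_0,\qquad\mathfrak n_2=\mathcal P_3\oplus\mathcal V_1 .
$$
Up to an overall sign, the bracket of $(Y,\xi)$ and $(Y',\xi')$ is $\big(j^3[Y,Y'],\,j^1([Y,\xi']-[Y',\xi])\big)$. The subgroup $\mathbb K=\{DP(0)=I\}$ is simply connected and nilpotent. Its Lie algebra is $\mathfrak n_1\oplus\mathfrak n_2$, in which $\mathfrak n_2$ is central.

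Formula (4.1) also makes sense for a constant path $m$ of duration $t$. It then gives $\exp(tg_m)$, where $g_m=(Y_m,\ w\mapsto w-m-q)$.

*Step 1: the $g_m$, $m\in\mathcal M$, generate the Lie algebra.* Let $\mathfrak h$ be the subalgebra that they generate. Since $\mathcal M$ has interior points, $\mathfrak h$ contains each part of $g_m$ that is homogeneous in $m$. By (3.6), the quadratic part is the linear field $-a_4(|m|^2I+2m\otimes m)$. These fields span the symmetric linear maps of $\mathbf S_0$, whose commutators span the skew maps. Thus $\mathcal P_1\subset\mathfrak h$.

Bracketing with the identity field multiplies $\mathcal P_k$ and $\mathcal V_k$ by $k-1$. So $\mathfrak h$ contains the $\mathcal V_0$-component and the $\mathcal P_2$-component of each $g_m$. The former is $w\mapsto w-m$, and its images under $\mathcal P_1$ span $\mathcal V_0$ as $m$ varies.

From the latter we obtain $|q|^2E_1+2q_1q\in\mathfrak h$, in coordinates given by an orthonormal basis $(E_i)$. This field has nonzero divergence. Separating its weights under diagonal maps shows that $\mathfrak h$ also contains the divergence-free field $q_2^2E_1$.

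The divergence-free fields form an irreducible $\mathfrak{gl}_N$-submodule of $\mathcal P_k$, and the quotient is irreducible [8, §15.3]. Thus a submodule is all of $\mathcal P_k$ once it contains a nonzero divergence-free field and a field with nonzero divergence. This gives $\mathcal P_2\subset\mathfrak h$. It also gives $[\mathcal P_2,\mathcal P_2]=\mathcal P_3$, because
$$
[q_2^2E_1,q_1^2E_2]=2q_1q_2^2E_2-2q_1^2q_2E_1,\qquad[q_2^2E_1,q_1^2E_1]=2q_1q_2^2E_1 .
$$
Derivatives of quadratic fields span the linear fields, so $[\mathcal P_2,\mathcal V_0]=\mathcal V_1$. Therefore $[\mathfrak n_1,\mathfrak n_1]=\mathfrak n_2$, and $\mathfrak h$ is the whole Lie algebra.

*Step 2: $\Sigma$ has interior points.* Let $D=\dim\mathbb J$. By Step 1 and Krener's theorem [13], there are $m_1,\dots,m_D\in\mathcal M$ such that
$$
(t_1,\dots,t_D)\mapsto\exp(t_Dg_{m_D})\cdots\exp(t_1g_{m_1})
$$
has rank $D$ at some point with all $t_i>0$. Join the values $0,m_1,\dots,m_D,0$ by short linear ramps. This inserts fixed factors close to the identity, so the rank is preserved. We obtain a family of pulses, with a common Lipschitz constant, whose signature is a local diffeomorphism in $(t_i)$.

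*Step 3: the linear parts $DP(0)$ of $\Sigma$ fill $GL^+(N)$.* Let $\mathcal K$ be the closed convex cone generated by the symmetric maps $A(m)$, $m\in\mathcal M$. It contains $A(0)=a_2I$. Conjugation by $SO(d)$ acts irreducibly on $\mathbf S_0$, so the mean of $A$ over the orbit of $m$ is
$$
\big(a_2-a_4(1+2/N)|m|^2\big)I .
$$
For $m\in\mathcal N$, the identity $X(m):m=0$ gives $a_4|m|^2\ge a_2$. Hence $-I\in\mathcal K$.

A linear form that is nonnegative on $\mathcal K$ must therefore vanish at $I$. It then has zero mean over each orbit, so it vanishes at every $A(m)$. By Step 1, it vanishes on all symmetric maps. Thus $\mathcal K$ is the whole space of symmetric maps.

By the Lie product formula, the closure of the semigroup of linear parts contains the exponentials of all symmetric maps. These generate $GL^+(N)$. So this semigroup is dense, and by Step 2 it contains a nonempty open set $O$. For any $h\in GL^+(N)$, it meets $O^{-1}h$, and hence it contains $h$.

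*Step 4: $\mathbb K\subset\Sigma$.* We use the following fact.

> (∗) Suppose an additive semigroup in a finite-dimensional space has interior points, and no nonzero linear form is nonnegative on it. Then it is the whole space.

Indeed, the convex cone that it generates is the whole space. If the semigroup contains the ball $B(v,r)$, write $-v$ as a nonnegative combination of its elements. Rounding coefficients gives elements $-jv+O(1)$ for $j\in\mathbb N$. Adding $B(jv,jr)$ yields balls about $0$ of arbitrarily large radius.

Let $\alpha:\mathbb K\to\mathfrak n_1$ be the homomorphism with kernel $\exp\mathfrak n_2$. Multiplying an interior point of $\Sigma$ by an element of $\Sigma$ with inverse linear part gives an interior point that lies in $\mathbb K$. So $\alpha(\Sigma\cap\mathbb K)$ has interior points.

Suppose a linear form $\mu$ is nonnegative on this set. Given $h\in SO(N)$, take $s,s'\in\Sigma$ with linear parts $h,h^{-1}$. For $z\in\Sigma\cap\mathbb K$,
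$$
\alpha(sz^js')=j\,h\cdot\alpha(z)+\alpha(ss').
$$
Letting $j\to\infty$ gives $\mu(h\cdot\alpha(z))\ge0$.

The group $SO(N)$ fixes no nonzero vector in $\mathfrak n_1$. For $\mathcal V_0$ this is clear, since $h$ acts only on the values. An equivariant quadratic field is even, but it is also odd: for $N=2$ because $-I\in SO(2)$, and for $N=5$ because it must be a multiple of $|q|q$. Hence $\mu(h\cdot\alpha(z))$ has zero mean over $SO(N)$, and so it vanishes identically. Thus $\mu=0$, and (∗) gives $\alpha(\Sigma\cap\mathbb K)=\mathfrak n_1$.

As before, it follows that $\log(\Sigma\cap\exp\mathfrak n_2)$ has interior points in $\mathfrak n_2$. Given $v,v'\in\mathfrak n_1$, choose $z_1,\dots,z_4\in\Sigma\cap\mathbb K$ with images $v,v',-v,-v'$ under $\alpha$. The Baker-Campbell-Hausdorff formula gives
$$
\log(z_1^jz_2^jz_3^jz_4^j)=j^2[v,v']+O(j)\in\mathfrak n_2 .
$$
A linear form that is nonnegative on $\log(\Sigma\cap\exp\mathfrak n_2)$ is thus nonnegative on all brackets $[v,v']$. By antisymmetry and Step 1, it is zero. Now (∗) gives $\exp\mathfrak n_2\subset\Sigma$. Hence $\mathbb K\subset\Sigma$, and $\Sigma=\mathbb J$ by Step 3.

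Finally, append to the family of Step 2 a fixed pulse whose signature is inverse to that of the base point. The inverse function theorem yields the remaining assertions. ∎

## 5. The averaged problem

We now show that periodic repetition of a pulse reproduces, at amplitude $\delta$, the system
$$
p_t-\Delta p=B(p)\ \text{ in }\Omega,\qquad\partial_\nu p=\ell(U_\Gamma)\ \text{ on }\Gamma. \tag{5.1}
$$
Here $B\in\mathcal P_2$ is any quadratic field, and $\ell:\mathbf S_0\to\mathbf S_0$ is any affine map. Solutions are continuous functions that satisfy (3.4).

**Proposition 5.1.** *There is $u_2$, depending only on $d,a_2,a_3,a_4$, such that the following holds. Let $p$ solve (5.1) on $[0,\sigma]$, with $\sigma>0$. For small $\varepsilon$, there are a time $\sigma'\in[\sigma-C\varepsilon^2,\sigma]$ and a control with $|U|\le u_2\varepsilon^{-2}$ for which*
$$
\|Q(0)/\delta-p(0)\|=o(1)\quad\Longrightarrow\quad\|Q(\sigma')/\delta-p(\sigma)\|=o(1).
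$$
*In that case, $Q(\sigma')/\delta$ is interior-bounded, and $Q$ stays within $o(1)$ of $\mathcal M$.*

*Proof.* *Step 1: a periodic change of variables.* Let $\chi_s$ be the flow of $B$, and put $\kappa=\varepsilon^2/\delta$. By Proposition 4.1, there is a pulse $m$ with $|m'|\le L_*$ and signature
$$
\big(j^3\chi_{\kappa T_*},\ \delta T_*\eta_\Gamma^{-1}\ell\big).
$$
Its duration $T$ satisfies $\theta:=T_*/T\to1$. Extend $m$ periodically and use the control (3.5). Let $\sigma'$ be the largest multiple of $\varepsilon^2T$ in $[0,\sigma]$. Define
$$
\Psi_\tau:=m(\tau)+j^3(\phi_\tau\circ\chi_{-\kappa\theta\tau}),\qquad0\le\tau\le T .
$$
Then $\Psi_0=\Psi_T=\mathrm{id}$, so $\Psi$ extends periodically. On a fixed ball about $0$, each $\Psi_\tau$ is a diffeomorphism, with bounds uniform in $\tau$ and $\varepsilon$.

Since $B\circ\chi_s=D\chi_s\,B$, differentiation gives
$$
D\Psi_\tau^{-1}\big(X(\Psi_\tau)+m'-X(m)-\partial_\tau\Psi_\tau\big)=\kappa\theta B+R_\tau .
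$$
The remainder $R_\tau$ has uniformly bounded $q$-derivatives, and $j^3R_\tau=0$.

Write $Q=\Psi_\tau(q)$ with $\tau=t/\varepsilon^2$. Set $p_\varepsilon=q/\delta$ and $\omega(t)=\|p_\varepsilon(t)-p(t)\|$. We work on the maximal interval on which $\omega\le1$, so that $|q|\le C\delta$. The chain rule gives
$$
q_t-\Delta q=\delta\theta B(p_\varepsilon)+\sum_iD\Psi_\tau^{-1}D^2\Psi_\tau(\partial_iq,\partial_iq)+\varepsilon^{-2}R_\tau(q). \tag{5.2}
$$
The middle term is at most $C|\nabla q|^2$. The last term is $O(\delta^4/\varepsilon^2)=o(\delta)$, by (3.1).

The boundary condition becomes $\partial_\nu q=\eta_\Gamma D\Psi_\tau(q)^{-1}(U_\Gamma-\Psi_\tau(q))$. Up to an error $O(\kappa|q|+|q|^2)=O(\delta^2)$, this is $\eta_\Gamma$ times the integrand in (4.1), at $w=U_\Gamma$. Our choice of signature therefore gives
$$
\partial_\nu q=\delta\theta\,\ell(U_\Gamma)+\beta_0(\tau,x)+\delta\beta_1(\tau,x)p_\varepsilon+O(\delta^2), \tag{5.3}
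$$
where $\beta_0$ and $\beta_1$ are uniformly bounded, $T$-periodic, and of zero mean.

*Step 2: the gradient term.* For small $\varepsilon$, (5.2) and (5.3) imply
$$
(\partial_t-\Delta)|q|^2\le-|\nabla q|^2+C\delta^2,\qquad\partial_\nu|q|^2=2\delta\,\beta_0:p_\varepsilon+O(\delta^2).
$$
Apply (3.4) to $|q|^2\ge0$. In the boundary term, write $p_\varepsilon=p+(p_\varepsilon-p)$, and use Lemma 3.1 for the first summand. This gives
$$
\Big\|\int_0^te^{(t-s)\Delta}|\nabla q|^2ds\Big\|\le\delta\Big(o(1)+C\int_0^t(t-s)^{-1/2}\omega(s)\,ds\Big). \tag{5.4}
$$

*Step 3: comparison.* Subtract the formulas (3.4) for $p_\varepsilon$ and $p$. The gradient term is controlled by (5.4). By Lemma 3.1, the flux $\beta_0/\delta$ contributes $O(\varepsilon/\delta)=o(1)$, and $\beta_1p$ contributes $o(1)$. The remaining interior and boundary terms are bounded pointwise by $C\omega+o(1)$. Hence
$$
\omega(t)\le o(1)+C\int_0^t(t-s)^{-1/2}\omega(s)\,ds .
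$$
The singular Gronwall lemma [11, Lemma 7.1.1] gives $\omega=o(1)$ uniformly. By continuity, the maximal interval is all of $[0,\sigma']$. Since $Q=q$ at $t=0$ and $t=\sigma'$, the convergence follows. The interior bounds are proved in Appendix B. ∎

## 6. Controllability of the averaged problem

A *program* is a finite sequence of pairs $(B,\ell)$, each used in (5.1) for a positive time. For $p,p'\in C(\overline\Omega;\mathbf S_0)$, write $p\rightsquigarrow p'$ if, for every $\gamma>0$, some program of duration less than $\gamma$ takes $p$ to within $\gamma$ of $p'$.

The endpoint map of a fixed program has an open domain and is continuous. Thus $\rightsquigarrow$ is transitive, as one sees by choosing the second program before the first. It is also reflexive, and closed under uniform limits in $p'$.

### 6.1. An algebra of attainable profiles

Define
$$
\mathcal A:=\{f\in C(\overline\Omega;\mathbb R):\ p\rightsquigarrow p+fE\ \text{ for all }p\text{ and all }E\in\mathbf S_0\},\qquad h_t^\beta:=\int_0^t\Lambda(s)\beta\,ds .
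$$

**Proposition 6.1.** *The set $\mathcal A$ is a closed unital algebra that is invariant under $e^{t\Delta}$. It contains $h^\beta_t$, for all $t>0$, whenever $\beta$ is a real affine function of $U_\Gamma$.*

*Proof.* The properties of $\rightsquigarrow$ show that $\mathcal A$ is a closed linear subspace.

*Products.* Given $E$, choose a unit tensor $E_1\perp E$ and write $p_1=p:E_1$. Use $B(p)=c\sigma^{-1}p_1^2E$ and $\ell=0$ for a time $\sigma$. Then $p_1$ solves the heat equation, and letting $\sigma\to0$ in (3.4) shows that $p\rightsquigarrow p+cp_1^2E$ for every $c\in\mathbb R$. Call this operation the shear with coefficient $c$.

For $f\in\mathcal A$, add $fE_1$ and shear with $c=\frac12$. Next, add $-2fE_1$ and shear with $c=\frac12$. Finally, add $fE_1$ and shear with $c=-1$. The net change is
$$
\big(\tfrac12(p_1+f)^2+\tfrac12(p_1-f)^2-p_1^2\big)E=f^2E .
$$
Hence $f^2\in\mathcal A$, and $\mathcal A$ is an algebra.

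*Invariance.* Let $f\in\mathcal A$ and $t,\sigma>0$. The map $s\mapsto e^{s\Delta}f$ is analytic on $(0,\infty)$. By the Hahn-Banach theorem, $e^{t\Delta}f$ is therefore a limit of finite sums $\sum c_ie^{s_i\Delta}f$ with $0<s_i<\sigma$.

Run the free heat flow from $p$ for a time $\sigma$, adding $c_ifE$ at time $\sigma-s_i$. The result is $e^{\sigma\Delta}p+\sum c_i(e^{s_i\Delta}f)E$. Working from the last addition to the first, we can replace each by a program with arbitrarily small duration and error. Since $\sigma$ is arbitrarily small, $e^{t\Delta}f\in\mathcal A$.

*Boundary profiles.* Take $B=0$ and $\ell(U_\Gamma)=c(s)\beta E$, with $c$ piecewise constant on $(0,\sigma)$. This reaches every state $e^{\sigma\Delta}p+\sum c_ih^\beta_{s_i}E$ with $0<s_i<\sigma$. As $s\mapsto h_s^\beta$ is analytic, the same argument gives $h_t^\beta\in\mathcal A$.

Finally, $h^1_t>0$ on $\overline\Omega$ by (3.2). The constant $1$ is thus a uniform limit of polynomials in $h^1_t$ without constant term. ∎

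### 6.2. Rigidity

The next result identifies the algebra. Its proof uses $d\le3$.

**Theorem 6.2.** *Let $\mathcal A\subset C(\overline\Omega;\mathbb R)$ be any closed unital algebra that is invariant under $e^{t\Delta}$ and contains $h^1_t$ for all $t>0$. Let $G_{\mathcal A}$ be the group of Euclidean isometries $g$ with $g\Omega=\Omega$ and $f\circ g=f$ for all $f\in\mathcal A$. Then $\mathcal A$ consists of all continuous $G_{\mathcal A}$-invariant functions.*

*Proof.* Write $x\sim y$ if all elements of $\mathcal A$ agree at $x$ and $y$. By (3.2), as $t\to0$ we have $h_t^1(x)\ge c\sqrt t$ for $x\in\Gamma$, whereas $h^1_t(x)=o(t)$ for $x\in\Omega$. Therefore,
$$
\text{each class is compact and lies either in }\Omega\text{ or in }\Gamma. \tag{6.1}
$$

*Step 1: a membership test.* Let $f$ be bounded and continuous on an open set $O\subset\Omega$ of full measure, and suppose that $f(x)=f(y)$ whenever $x\sim y$ in $O$. We claim that $e^{t\Delta}f\in\mathcal A$ for $t>0$.

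By the Stone-Weierstrass theorem, $f$ is a uniform limit of elements of $\mathcal A$ on each compact subset of $O$. These elements can be truncated within $\mathcal A$, so $f$ lies in the $L^2$-closure of $\mathcal A$. The claim follows because $e^{t\Delta}:L^2\to C(\overline\Omega)$ is bounded.

*Step 2: differential invariants.* Let $\mathcal B$ be the algebra of real-analytic functions on $\Omega$ that are constant on classes. It contains $e^{t\Delta}\mathcal A$ for all $t>0$, so it determines the relation $\sim$ in $\Omega$.

Let $f\in\mathcal B$ and $x\sim y$, and let $\tilde f$ be the truncation of $f$ at a level above $|f(x)|$. Since $\tilde f$ is smooth near $x$ and $y$, (3.2) implies that $(e^{t\Delta}\tilde f-\tilde f)/t\to\Delta f$ at both points. By Step 1, $\Delta f\in\mathcal B$. Consequently, for $f,u\in\mathcal B$, the algebra contains
$$
\nabla f\cdot\nabla u=\tfrac12\big(\Delta(fu)-f\Delta u-u\Delta f\big),\qquad|D^2u|^2=\tfrac12\Delta|\nabla u|^2-\nabla u\cdot\nabla\Delta u .
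$$
It also contains $D^kf(\nabla u_1,\dots,\nabla u_k)$ for all $u_i\in\mathcal B$. This follows by induction and polarization from
$$
D^{k+1}f(\nabla u,\dots,\nabla u)=\nabla u\cdot\nabla\big[D^kf(\nabla u,\dots,\nabla u)\big]-\tfrac k2D^kf(\nabla|\nabla u|^2,\nabla u,\dots,\nabla u).
$$
Thus, for $x\sim y$, the analytic functions $s\mapsto f(x+s\nabla u(x))$ and $s\mapsto f(y+s\nabla u(y))$ have the same Taylor series. We conclude that
$$
x+\nabla u(x)\sim y+\nabla u(y)\qquad\text{if }x\sim y,\ u\in\mathcal B,\ |\nabla u(x)|<\operatorname{dist}(\{x,y\},\Gamma). \tag{6.2}
$$

*Step 3: local isometries.* Let $r$ be the maximal dimension of $\{\nabla u(x):u\in\mathcal B\}$ over $x\in\Omega$. By (6.1), $r\ge1$. Let $\Omega_r$ be the set where the maximum is attained. Gram determinants of gradients belong to $\mathcal B$, so $\Omega_r$ is open, has full measure, and is a union of classes.

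Let $x\sim y$ in $\Omega_r$, and let $M$ be their class. Choose $u_1,\dots,u_r\in\mathcal B$ whose gradients $v_i=\nabla u_i$ are orthonormal at $x$. They are then orthonormal on all of $M$. Near $M$, every gradient from $\mathcal B$ lies in the span of the $v_i$. Hence $M$ coincides locally with a level set of $(u_1,\dots,u_r)$. It is a compact submanifold of dimension $d-r$, with normal frame $(v_i)$.

We claim that there is an isometry $g$ with $gx=y$ that maps a neighborhood of $x$ in $M$ into $M$ and carries each field $v_i$ to itself there. There are three cases.

- *$\dim M=0$.* Map the frame at $x$ to the frame at $y$.

- *$\dim M=1$.* Let $\mathsf t$ be a unit tangent. The curvatures
$$
k_i:=-D^2u_i(\mathsf t,\mathsf t)=-\Delta u_i+\sum_jD^2u_i(v_j,v_j)
$$
are constant on $M$, by Step 2. If $d=3$, the twist $\vartheta:=D^2u_1(\mathsf t,v_2)$ satisfies
$$
2\vartheta^2=|D^2u_1|^2-k_1^2-\sum_{j,l}D^2u_1(v_j,v_l)^2,
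$$
because $D^2u_1(\mathsf t,v_1)=0$. So $\vartheta^2$ is constant on $M$. Reversing $\mathsf t$ near $y$ if necessary, we can make $\vartheta$ the same constant near $x$ and near $y$. The frame $(\mathsf t,v_i)$ then solves the same linear system in arclength near both points. By uniqueness, the isometry that matches the frames at $x$ and $y$ has the required property.

- *$\dim M=2$.* Here $d=3$ and $r=1$. The shape operator is the restriction of $D^2u_1$ to the tangent plane. Its trace is $\Delta u_1-D^2u_1(v_1,v_1)$, and its squared norm is $|D^2u_1|^2-D^2u_1(v_1,v_1)^2$. Thus the principal curvatures are constant on $M$. By Liebmann's theorem, a closed connected surface in $\mathbb R^3$ with constant Gauss curvature is a round sphere. The components of $M$ are therefore spheres of equal radius, with $v_1$ pointing outward on all of them or inward on all of them. Map the sphere through $x$ to the sphere through $y$, sending $x$ to $y$.

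For $z\in M$ near $x$ and small $s_i$, (6.2) now gives
$$
g\Big(z+\sum s_iv_i(z)\Big)=gz+\sum s_iv_i(gz)\ \sim\ z+\sum s_iv_i(z).
$$
These points fill a neighborhood of $x$ in $\Omega$.

*Step 4: continuation.* Let $W$ be the component of $\Omega\cap g^{-1}\Omega$ that contains $x$. By analyticity, $f\circ g=f$ on $W$ for all $f\in\mathcal B$. By continuity, $gz\sim z$ for all $z\in\overline W$.

A point $z\in\Omega\cap\partial W$ would have $gz\in\Gamma$, which contradicts (6.1). Since $\Omega$ is connected, $W=\Omega$. The same argument applies to $g^{-1}$, so $g\in G_{\mathcal A}$.

Thus equivalent points of $\Omega_r$ lie in one $G_{\mathcal A}$-orbit. If $f\in C(\overline\Omega)$ is $G_{\mathcal A}$-invariant, Step 1 with $O=\Omega_r$ gives $e^{t\Delta}f\in\mathcal A$. Letting $t\to0$, we obtain $f\in\mathcal A$. ∎

**Corollary 6.3.** *For every $G$-invariant $p^*\in C(\overline\Omega;\mathbf S_0)$, we have $0\rightsquigarrow p^*$.*

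*Proof.* Let $\mathcal A$ be the algebra of Proposition 6.1, and let $g\in G_{\mathcal A}$. The heat kernel is invariant under $g$. For each component $\beta$ of $U_\Gamma$, it follows that $h_t^{\beta\circ g}=h_t^\beta\circ g=h_t^\beta$ for all $t$. Comparing Neumann data gives $\beta\circ g=\beta$, so $G_{\mathcal A}\subset G$. By Theorem 6.2, each component of $p^*$ belongs to $\mathcal A$. ∎

## 7. Attainable textures, defects, and tracking

### 7.1. Proof of Theorem 2.1

Set $u_0=\max\{u_1,u_2\}$ and $p^*=H^{-1}(Z)$. As $\sigma\to0$, we have $e^{\sigma\Delta}p^*\to p^*$ uniformly, and also in $C^k(K)$ if $Z$ is smooth in $\Omega$. For fixed $\sigma>0$, the operator $e^{\sigma\Delta}$ is bounded from $C(\overline\Omega)$ to $C^k(K)$.

Take a program from Corollary 6.3 and follow it by a short period of free heat flow. In this way we obtain a program of duration less than $t_{\rm f}/2$ that takes $0$ to a state $\bar p$, with $H(\bar p)$ within $\gamma/2$ of $Z$ in the required norms. This program is independent of $\varepsilon$.

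The control has three stages.

1. Reset the state by Lemma 3.2. Afterwards, $\|Q/\delta\|\le C\varepsilon/\delta=o(1)$.
2. Apply Proposition 5.1 to each piece of the program in turn. Afterwards, $\|Q/\delta-\bar p\|=o(1)$, and $Q/\delta$ is interior-bounded.
3. Set $U=0$ for the time $\sigma_\varepsilon$ of Lemma 3.3.

The duration of the first stage is chosen so that the total time is $t_{\rm f}$. It exceeds $t_{\rm f}/4$ for small $\varepsilon$. None of the stages depends on $Q_0$.

By Lemma 3.3, $Q(t_{\rm f})\to H(\bar p)$ uniformly, and $Q(t_{\rm f})$ is interior-bounded. Interpolation gives convergence in $C^k(K)$. The bound on $|Q|$ follows from Lemma 3.2 and the boundedness of $\mathcal M$ and $\mathcal D$.

For the converse, let $g\in G$ and $Q_0\circ g=Q_0$. Then $Q(gx,t)$ solves the same problem as $Q(x,t)$, so the two coincide. If $G$ is nontrivial, there are targets in $C(\overline\Omega;\mathcal D)$ that are not invariant, and these cannot be approximated from $Q_0=0$. ∎

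### 7.2. Proof of Corollary 2.2

We first choose a smooth function $\zeta:\mathbb R^d\to\mathbb C$ with regular zero set $L$, such that $|\zeta|=1$ outside the $\gamma$-neighborhood of $L$. For $d=2$, take a positive multiple of the product of the factors $z-z_j$ or $\overline{z-z_j}$, according to the assigned degrees. For $d=3$, a Seifert surface [19] provides a smooth circle-valued map on $\mathbb R^3\setminus L$ that is an angular coordinate near $L$. Multiply it by a modulus that equals the radial coordinate near $L$. Put
$$
Z_0=\frac12\begin{pmatrix}\operatorname{Re}\zeta&\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&-\operatorname{Re}\zeta\end{pmatrix}\quad(d=2),\qquad
Z_0=\frac12\begin{pmatrix}\frac13+\operatorname{Re}\zeta&\operatorname{Im}\zeta&0\\ \operatorname{Im}\zeta&\frac13-\operatorname{Re}\zeta&0\\0&0&-\frac23\end{pmatrix}\quad(d=3).
$$
The defect set of $Z_0$ is $L$. Near the values that $Z_0$ takes on $L$, the set $\{\lambda_1=\lambda_2\}$ is a submanifold of $\mathbf S_0$ of codimension two, and $Z_0$ is transverse to it. Where $|\zeta|=1$, $Z_0$ has the form $n\otimes n-I/d$.

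Let $Z=H(\lambda Z_0)$ with $\lambda$ large. Since $H$ is a diffeomorphism that preserves the order and multiplicities of eigenvalues, $Z$ has the same defect set and is again transverse. Its director is that of $Z_0$. Where $|\zeta|=1$, $Z$ tends to $s_*(n\otimes n-I/d)$ uniformly as $\lambda\to\infty$.

Apply Theorem 2.1 with $k=1$, with $K$ a closed tubular neighborhood of $L$, and with a sufficiently small tolerance. Uniform closeness excludes defects outside a smaller neighborhood of $L$ and gives item 3. Closeness in $C^1(K)$ and the implicit function theorem give items 1 and 2. ∎

### 7.3. Proof of Theorem 2.3

Fix $\gamma\in(0,1)$. We first simplify the targets. Regard $(Z_{\mathcal C},Z_{\mathcal G})$ as a single function $Z$ on $\overline\Omega\times(0,t_{\rm f})$, with the $G$-invariant measure $(dx+dS)\,dt$. Choose a Lipschitz curve $c:[0,1]\to\mathcal N$ and a Borel map $\iota:\mathcal N\to[0,1]$ such that $|c(\iota(z))-z|<\gamma$ on $\mathcal N$.

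Approximate $\iota\circ Z$ in $L^2$ by $[0,1]$-valued functions that are continuous in $x$ and piecewise constant in $t$. Averaging over $G$ does not increase the error. Composing with $c$, we approximate $Z$ to within $C\gamma$ by a step function in time, whose values $Z_1,\dots,Z_J\in C(\overline\Omega;\mathcal N)$ are $G$-invariant. Approximate $Z_{t_{\rm f}}$ in the same way by $Z_{J+1}$.

Let $\gamma'\le\gamma$ and $\sigma$ be given by Lemma 3.4 for all these textures. Reserve a final interval of length $\gamma t_{\rm f}$. Divide the remaining time into intervals of length at most $\sigma$, on each of which the step function equals one $Z_j$.

During the first fraction $\gamma$ of such an interval, bring $Q$ to within $\gamma'$ of $Z_j$. This is possible by Theorem 2.1, because $sZ_j$ is $\mathcal D$-valued for $0\le s<1$. During the rest of the interval, set $U=0$. Then $\|Q-Z_j\|<\gamma$ by Lemma 3.4. In the reserved final interval, bring $Q$ to within $\gamma$ of $Z_{J+1}$.

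Each application of Theorem 2.1 starts in $\mathcal Q_{\rho'}$, where $\rho'=\max\{\rho,\,1+\max_{z\in\mathcal N}|z|\}$. There are finitely many applications, so all of them are valid for small $\varepsilon$. They occupy a total time of at most $2\gamma t_{\rm f}$, during which $|Q|\le\rho'+c_0$. Hence $J_0(Q)\le C\gamma$, with $C$ independent of $\gamma$. ∎

*Remark 7.1* (Electric fields). After enlarging $u_0$, the results also hold for controls of the dielectric form $U=\widehat{e\otimes e}$, with $e(t)\in\mathbb R^d$. Every $U\in\mathbf S_0$ equals $\sum_i(\lambda_i-\lambda_d)\widehat{n_i\otimes n_i}$ in its eigenframe. By rapid switching, an admissible control is thus a weak-$*$ limit of dielectric controls $U_j$ with $|e|\le C/\varepsilon$.

For fixed $\varepsilon$, let $Q_j$ be the corresponding states. The function $Q_j-\int_0^t(U_j-U)\,ds$ solves (2.1), with the argument of $X$ and the anchoring shifted by a function of $t$ that tends to zero uniformly. Gronwall's lemma and interior estimates then give $Q_j\to Q$ in all the norms used above.

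## 8. Conclusions

In the one-constant LdG model at small correlation length, placing defects does not require spatially patterned actuators. A uniform field of the order of the bulk force can extract all the necessary spatial information from the boundary. For targets with values in $\mathcal D$, and for tracking of nematic targets, the only obstruction is a common symmetry of the domain and the anchoring.

The construction has limitations. It gives no bound on how small $\varepsilon$ must be for a given target. The reset in Lemma 3.2 may take $Q$ outside the physical eigenvalue range, which the quartic model does not enforce. The argument also uses $a_2>0$, and it uses the fact that $\eta_\Gamma$ stays fixed as $\varepsilon\to0$.

Two questions remain open. One is the case of unequal elastic constants, where the pointwise change of variables in Section 5 no longer preserves the principal part. The other is the description of the attainable set from a single nonsymmetric initial state when $G$ is nontrivial.

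## Appendix A. Proof of the interior bounds in Lemma 3.3

In the variables $(x/\varepsilon,t/\varepsilon^2)$, equation (3.7) has a smooth nonlinearity with bounds independent of $\varepsilon$. Its initial data have bounded derivatives. Interior parabolic estimates therefore give $|D^kp|\le C\varepsilon^{-k}$ on $K\times[0,\sigma_\varepsilon]$, for every compact $K\subset\Omega$.

We improve this by induction on $k$. Suppose that all spatial derivatives of order less than $k$ are uniformly bounded on such sets. Then $v=D^kp$ satisfies $|v_t-\Delta v|\le C\varepsilon^{-2}\lambda(|v|+1)$ there. For $\varphi\in C_c^\infty(\Omega)$,
$$
(\partial_t-\Delta)(\varphi v)=\varphi(v_t-\Delta v)-2\operatorname{div}(v\nabla\varphi)+v\Delta\varphi .
$$
Duhamel's formula on $\mathbb R^d$, the integral bound in (3.7), and Gronwall's lemma give
$$
\sup|\varphi v|\le C+C\sigma_\varepsilon^{1/2}\sup_{\operatorname{supp}\varphi\times[0,\sigma_\varepsilon]}|v| .
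$$
For small $\varepsilon$, we have $\sigma_\varepsilon^{1/2}\le\varepsilon^{1/2}$. Iterating with $2k$ nested cut-offs removes the factor $\varepsilon^{-k}$ and closes the induction. Finally, $Q(\sigma_\varepsilon)=p(\sigma_\varepsilon)$. ∎

## Appendix B. Proof of the interior bounds in Proposition 5.1

By (5.2), the bounded function $p_\varepsilon$ satisfies
$$
(\partial_t-\Delta)p_\varepsilon=F_\varepsilon(t,p_\varepsilon)+\delta\sum_iK_\varepsilon(t,p_\varepsilon)(\partial_ip_\varepsilon,\partial_ip_\varepsilon),
$$
where $K_\varepsilon(t,p)$ is bilinear and $F_\varepsilon(t,p)=\theta B(p)+\delta^{-1}\varepsilon^{-2}R_\tau(\delta p)$. Since $j^3R_\tau=0$ and $\delta^3\le\varepsilon^2$, all $p$-derivatives of $F_\varepsilon$ and $K_\varepsilon$ are uniformly bounded on bounded sets.

Let $\varrho=\min\{\operatorname{dist}(x,\Gamma),\sqrt t\}$ and $M=\sup\varrho|\nabla p_\varepsilon|$. For fixed $\varepsilon$, $M$ is finite, by interior estimates for (2.1). Apply the gradient estimate for the heat equation on backward cylinders of radius $s\varrho$, where $0<s\le\frac12$. This gives
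$$
M\le C_1/s+C_1s\,(1+\delta M^2),
$$
with $C_1$ independent of $\varepsilon$. If $M>4C_1$, take $s=2C_1/M$ to obtain $M\le M/2+C_1+2C_1^2\delta M$. Thus $M\le C$ for small $\varepsilon$.

The right-hand side of the equation is now uniformly bounded on $K\times[t_0,\sigma']$, for every compact $K\subset\Omega$ and every $t_0>0$. Interior $W^{2,1}_r$ estimates hold there for every finite $r$. The coefficients do not depend explicitly on $x$, so we may differentiate in $x$ and repeat. This bounds all spatial derivatives up to $t=\sigma'$, where $p_\varepsilon=Q/\delta$. ∎
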